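# Dominating a Linear Estimator of a Nonnegative Vector Is NP-Hard, Even When the Available Gain Is Polynomially Large

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider linear estimation of a deterministic nonnegative vector $x\in\mathbb R^m$ in a regression model, under the mean-squared error (MSE). Eldar showed that, on any constraint set, one convex program both tests a linear estimator for admissibility and produces a dominating one, and proposed the nonnegative orthant as the next case to study. We show that this extension is intractable, even when the estimator is very far from admissible. For every $\epsilon>0$, it is NP-hard to distinguish a Tikhonov estimator that is admissible among linear estimators from one whose MSE is divided by $m^{1/4-\epsilon}$, at every nonnegative $x$, by another linear estimator. Unless P = NP, no polynomial-time algorithm can find any dominating linear estimator, even when such a gain is guaranteed to exist. Both tasks become easy for Tikhonov estimators once the gain exceeds a constant times $(m\log m)^{1/3}$. If the gain is instead a reduction of the squared bias with no increase in variance, the two bounds meet at the exponent $1/2$. The results also hold on the unit box and the unit simplex.**

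***Index Terms*—Admissibility, completely positive matrices, computational complexity, domination, linear estimation, nonnegativity constraints, Tikhonov regularization.**

## I. INTRODUCTION

In the regression model $y=Hx+w$ with deterministic $x$, the mean-squared error (MSE) of a linear estimator is a function of the unknown vector. Two estimators can therefore be ranked without further assumptions only when one of them *dominates* the other on the set $\mathcal U$ of possible parameters: its MSE is nowhere larger on $\mathcal U$, and is somewhere smaller. A linear estimator is *admissible* if no linear estimator dominates it.

Admissible linear estimators have been characterized for unrestricted parameters [1], [2], for ellipsoids [3], under inequality restrictions [4], [5], and in a general abstract setting [6]. Eldar [7] made the theory constructive. For arbitrary $\mathcal U$, she gave a convex program whose solution is the given estimator if that estimator is admissible, and is otherwise an admissible estimator that strictly dominates it. For ellipsoids and for the entire space, this is a semidefinite program (SDP). The paper closes by proposing the case of nonnegative vectors, which is the natural constraint in imaging.

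Here we ask how much of this method can survive on the nonnegative orthant. A modest goal would be an efficient procedure that overlooks small gains, but returns something better whenever a large gain is available. We show that even this is impossible unless P = NP. The obstruction already appears for Tikhonov estimators whose MSE can be divided by $m^{1/4-\epsilon}$ throughout the orthant, where $m$ is the dimension of $x$. It persists if the procedure may return any dominating linear estimator, however slight the improvement. We complement this with an efficient procedure for gains above order $(m\log m)^{1/3}$. For gains in squared bias at no cost in variance, we identify the critical exponent exactly.

The closest earlier complexity results concern the copositive and completely positive cones [8], [9]; see also [10] for correlation polyhedra. Together with Proposition 1 below, the theorem of Dickinson and Gijben [9] implies that deciding admissibility exactly is NP-hard. It leaves open the possibility that all difficult instances are almost admissible. Inapproximability is known for norm maximization over polytopes and related sets [11], [12]. Such results concern the existence of one long vector. To write down an admissible estimator, we need a distribution of long vectors whose second moments are known exactly, although no vector in its support is known. Our main technical step constructs such distributions with a polynomial gap.

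The construction draws on several existing ideas:

- locally consistent distributions, as in Sherali and Adams [13];
- following a disagreement through random polynomial evaluations, as in the sum-check protocol [14];
- encoding an assignment by an indicator table of polynomial values, to obtain a gap without the PCP theorem, as in the recent hardness proof for the closest vector problem [15];
- making local marginals independent of the witness by secret sharing, as in zero-knowledge proofs [16] and their use for marginal consistency problems [17].

Section II states the problem and the two main theorems. Section III characterizes the admissible Tikhonov estimators on the orthant. The hardness results are proved in Section IV, using a family of polytopes constructed in the Appendix. Section V treats large gains and gives unconditional examples on which the natural SDP relaxation makes no progress.

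## II. PROBLEM FORMULATION AND MAIN RESULTS

Vectors and matrices are real, and $(\cdot)^*$ denotes the transpose. The relation $\ge$ is entrywise, and $\succeq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Algorithms take and return rational matrices.

The observations are
$$y=Hx+w,\tag{1}$$
where $x\in\mathbb R^m$, the matrix $H$ has rank $m$, and $w$ has zero mean and covariance $C_w\succ0$. The MSE of $\hat x=Gy$ is the sum of a squared bias and a variance:
$$\varepsilon(G,x)=b(G,x)+v(G),\qquad b(G,x)=\|(I-GH)x\|^2,\quad v(G)=\operatorname{Tr}(GC_wG^*).$$
Allowing complex $G$, as in [7], changes nothing here, since passing to the real part increases neither term.

The estimator to be improved is the Tikhonov estimator
$$G_0=(H^*C_w^{-1}H+M)^{-1}H^*C_w^{-1},\qquad M\succ0.\tag{2}$$
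Throughout, $\Pi=M^{-1}$. In each dimension, the constraint set may be any set satisfying
$$\{x\ge0:\mathbf 1^*x\le1\}\ \subseteq\ \mathcal U\ \subseteq\ \{x:x\ge0\}.\tag{3}$$
This includes the orthant, the unit box and the unit simplex.

Let $K_1,K_2\ge1$ with $K_1K_2>1$. We say that $G$ is a *$(K_1,K_2)$-improvement* of $G_0$ if
$$b(G,x)\le \frac{b(G_0,x)}{K_1}\quad\text{for all }x\ge0,\qquad v(G)\le \frac{v(G_0)}{K_2}.\tag{4}$$
Such a $G$ dominates $G_0$ on $\mathcal U$. Taking $x=0$, and letting $x\to\infty$ along rays, shows that $G$ is a $(K,K)$-improvement exactly when $\varepsilon(G,x)\le\varepsilon(G_0,x)/K$ for all $x\ge0$.

Three tasks are posed in [7]: testing admissibility, constructing a dominating estimator, and verifying domination. Our main theorem addresses them in this order.

*Theorem 1:* Fix rational numbers $\alpha,\beta\ge0$ with $0<\alpha+\beta<1/2$. Consider the model (1) with $C_w=I$, constraint sets satisfying (3), and the estimator (2), specified by the input $(H,M)$. Then:

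1) It is NP-hard to distinguish the case in which $G_0$ is admissible on $\mathcal U$ from the case in which it has an $(m^\alpha,m^\beta)$-improvement.
2) Suppose that a polynomial-time algorithm returns a linear estimator dominating $G_0$ on $\mathcal U$ whenever $G_0$ has an $(m^\alpha,m^\beta)$-improvement. Then P = NP.
3) Given also a matrix $G$, it is NP-hard to distinguish the case in which $G$ does not dominate $G_0$ on $\mathcal U$ from the case in which it is an $(m^\alpha,m^\beta)$-improvement.

Sufficiently large gains, on the other hand, are always revealed by the signs of the entries of $\Pi$.

*Theorem 2:* Consider the estimator (2), with arbitrary $C_w\succ0$.

1) If $\Pi$ has a negative entry, then a linear estimator with strictly smaller MSE at every $x\ge0$ can be computed in polynomial time.
2) If $\Pi\ge0$ and $G_0$ has a $(K_1,K_2)$-improvement with $K_1\ge4$, then
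$$K_1^2K_2\le64\,m\ln(2m).\tag{5}$$

Thus the tasks in parts 1) and 2) of Theorem 1 can be solved in polynomial time whenever $K_1\ge4$ and (5) fails. For these two tasks and $m\ge2$, we obtain the following picture.

| Guaranteed gain | Hard | Polynomial time |
|---|---|---|
| MSE divided by $K$ | $K=m^{1/4-\epsilon}$ | $K>4(m\ln 2m)^{1/3}$ |
| Squared bias divided by $K$, variance not increased | $K=m^{1/2-\epsilon}$ | $K>8(m\ln 2m)^{1/2}$ |

## III. ADMISSIBLE TIKHONOV ESTIMATORS ON THE ORTHANT

For $X\succeq0$, define
$$\mathcal E(G,X)=(I-GH)X(I-GH)^*+GC_wG^*,\qquad r(G,X)=\operatorname{Tr}\mathcal E(G,X).$$
If $x$ is random with $E\{xx^*\}=X$, then $r(G,X)=E\{\varepsilon(G,x)\}$. The matrix
$$E_0=I-G_0H=(H^*C_w^{-1}H+M)^{-1}M$$
is invertible and satisfies
$$G_0C_w=E_0\Pi H^*.\tag{6}$$
We will repeatedly use the familiar Bayesian optimality of $G_0$.

*Lemma 1:* For every $G$ we have $\mathcal E(G,\Pi)\succeq\mathcal E(G_0,\Pi)$, and $r(G,\Pi)>r(G_0,\Pi)$ unless $G=G_0$. In particular, $G_0$ is admissible on $\mathcal U$ if $\Pi=E\{xx^*\}$ for a random vector with values in $\mathcal U$.

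*Proof:* Put $\Delta=G-G_0$. By (6), the cross terms cancel, leaving
$$\mathcal E(G,\Pi)=\mathcal E(G_0,\Pi)+\Delta(H\Pi H^*+C_w)\Delta^*.$$
For the last statement, averaging the MSE of a dominating $G\neq G_0$ would give $r(G,\Pi)\le r(G_0,\Pi)$. ∎

A matrix is *completely positive* if it is a finite sum of matrices $xx^*$ with $x\ge0$. These matrices form a closed convex cone. The following is an instance of the general connection between admissible and linear Bayes estimators [6]. We give a direct proof because we need its explicit formula.

*Proposition 1:* The estimator (2) is admissible on the nonnegative orthant if and only if $\Pi$ is completely positive.

*Proof:* Sufficiency follows from Lemma 1. If $\Pi$ is not completely positive, separate it from the cone and add a small multiple of $I$ to the separating matrix. This gives a symmetric $Z$ and a $\delta>0$ with
$$x^*Zx\ge\delta\|x\|^2\quad(x\ge0),\qquad \operatorname{Tr}(Z\Pi)<0.\tag{7}$$
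Let $\Delta=(E_0^*)^{-1}Z(H^*H)^{-1}H^*$ and $G=G_0+h\Delta$. Using (6),
$$\begin{aligned}b(G,x)-b(G_0,x)&=-2h\,x^*Zx+h^2\|\Delta Hx\|^2,\\ v(G)-v(G_0)&=2h\operatorname{Tr}(Z\Pi)+h^2v(\Delta).\end{aligned}$$
With
$$h=\min\{\delta/\|\Delta H\|_F^2,\ -\operatorname{Tr}(Z\Pi)/v(\Delta)\},\tag{8}$$
the first difference is nonpositive on the orthant and the second is negative. ∎

## IV. HARDNESS OF ADMISSIBILITY AND DOMINATION

### A. Polytopes With Prescribed Moments

By a *formula* we mean a Boolean formula in conjunctive normal form with three distinct variables in each clause. By adding unused variables, we may assume that the number $n$ of variables exceeds any given constant.

*Lemma 2:* Fix $\epsilon>0$. From a formula $\varphi$ with $n$ variables, $n$ sufficiently large, one can compute in polynomial time a rational $\ell\times N$ matrix $A$ and a set $J$ of $p\ge n$ coordinates. Here $N$ and $J$ depend only on $n$ and $\epsilon$, and $N+\ell\le p^{1+\epsilon}$. The set $\mathcal P=\{z\in\mathbb R^N:\mathbf 1+Az\ge0\}$ has the following properties.

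1) If $\varphi$ is satisfiable, there is a random vector $z\in\mathcal P\cap\{\pm1\}^N$ with $E\{z\}=0$ and $E\{zz^*\}=I$.
2) If $\varphi$ is unsatisfiable, then $\|z_J\|^2\le p^{1/2+\epsilon}$ for every $z\in\mathcal P$.
3) For any $\varphi$ and any two of the inequalities defining $\mathcal P$, there is a random $z\in\{\pm1\}^N$ that has the moments in 1) and satisfies those two inequalities.

*Proof:* See the Appendix. ∎

The vectors in 1) have $\|z_J\|^2=p$, so the two cases differ by a factor of almost $\sqrt p$.

### B. Construction of the Regression Model

We build one model from two formulas. A vector $u$ is measured by one noisy sensor and two accurate ones. Each accurate sensor is contaminated by a vector from one of the two polytopes. The Tikhonov estimator is tuned to large contamination, so it relies on the noisy sensor. If either formula is unsatisfiable, the corresponding contamination is always small, and this caution is wasteful.

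Apply Lemma 2 to formulas $\varphi_1,\varphi_2$ with the same $n$, obtaining $A_1,A_2$ and $\mathcal P_1,\mathcal P_2$. In this section, $A=\operatorname{diag}(A_1,A_2)$ and $\ell$ is its number of rows. Introduce coordinates
$$s=(t,u,z,c,e),\qquad t\in\mathbb R,\quad u\in\mathbb R^J,\quad z=(z_1,z_2)\in\mathbb R^{2N},\quad c,e\in\mathbb R^\ell.$$
The dimension is $m=1+p+2N+2\ell\le6p^{1+\epsilon}$. Set $K_1=\lceil m^\alpha\rceil$ and $K_2=\lceil m^\beta\rceil$. Since $\alpha+\beta<1/2$, we can fix $\epsilon$ so that, for all large $n$,
$$2304\,K_1K_2\le p^{1/2-\epsilon}.\tag{9}$$

Choose an integer power of two $\gamma$ with
$$\frac{p}{144K_2}<\gamma^2\le\frac{p}{36K_2},\tag{10}$$
and put
$$\rho=4N+3\ell+\|A\|_F^2,\qquad \eta=\gamma/\rho,\qquad \zeta=1/(8\rho),\qquad \kappa=p/\gamma.$$
Define an invertible matrix $F_0$, and a matrix $S$ of full column rank, by
$$\begin{aligned}F_0s&=\big(\gamma t,\ \ u,\ \ \eta(t\mathbf 1+z),\ \ \eta c,\ \ \eta(t\mathbf 1+Az+\zeta e)\big),\\ Ss&=\big(s,\ \ c-e,\ \ \kappa(u+z_{1,J}),\ \ \kappa(u+z_{2,J})\big).\end{aligned}$$
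Let $F=\nu F_0$, where $\nu>0$ is chosen so that the absolute values of the entries of $F$ sum to $1/m$. The parameter is $x=Fs$, and the instance is
$$H=SF^{-1},\qquad C_w=I,\qquad \Pi=FDF^*,\qquad D=\operatorname{diag}(2,1,\dots,1).\tag{11}$$
All of these matrices, and $M=\Pi^{-1}$, are rational and computable in polynomial time.

Let $D_j$ be the diagonal matrix with entries $2$ on $t$ and $z_j$, entries $0$ on $z_{3-j}$, and entries $1$ on $u,c,e$. With $\Pi_j=FD_jF^*$, we have
$$\Pi=(\Pi_1+\Pi_2)/2.\tag{12}$$

*Lemma 3:* If $\varphi_j$ is satisfiable, then $\Pi_j=E\{xx^*\}$ for a random vector with $x\ge0$ and $\mathbf 1^*x\le1$.

*Proof:* Let $s^{(j)}$ have $t=1$, have $z_j$ distributed as in Lemma 2, and vanish elsewhere. Then
$$D_j=2E\{s^{(j)}s^{(j)*}\}+\sum_a aa^*,\tag{13}$$
where $a$ runs over the coordinate vectors of $u,c,e$. Every vector occurring in (13) has entries in $[-1,1]$ and is mapped by $F$ into the orthant. Their weights total $2+p+2\ell\le m$.

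Draw $s$ from these vectors with probabilities equal to the weights divided by $m$, and set $s=0$ with the remaining probability. Then $x=\sqrt m\,Fs$ has second moment $\Pi_j$. The choice of $\nu$ gives $\mathbf 1^*x\le1$. ∎

Next, define an estimator $G_j$. It estimates $t,z,c,e$ by their direct observations, estimates $u$ by the observation of $\kappa(u+z_{j,J})$ divided by $\kappa$, and multiplies the result by $F$.

*Lemma 4:* If $\varphi_j$ is unsatisfiable, then $G_j$ is a $(K_1,K_2)$-improvement of $G_0$.

*Proof:* As functions of $s$, all squared biases and variances are proportional to $\nu^2$, so we may compute with $\nu=1$. We have
$$G_0=F(S^*S+D^{-1})^{-1}S^*,\qquad E_0Fs=F(S^*S+D^{-1})^{-1}D^{-1}s.\tag{14}$$
The matrix $S^*S$ is block diagonal. Its blocks correspond to $t$, to the pairs $(c_i,e_i)$, to the triples $(u_i,z_{1,i},z_{2,i})$ with $i\in J$, and to the remaining single entries of $z$.

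We first compare variances. On each triple, $S^*S$ has the unit eigenvector $(1,-1,-1)/\sqrt3$ with eigenvalue $1$. The covariance of the Tikhonov estimate of the triple is the corresponding block of $S^*S(S^*S+I)^{-2}$, which has eigenvalue $1/4$ on this vector. The estimate of $u_i$ therefore has variance at least $1/12$, and $v(G_0)\ge p/12$. On the other hand, by (10),
$$v(G_j)=\frac p{\kappa^2}+\gamma^2+\eta^2\big(4N+2\ell+\|A\|_F^2+\zeta^2\ell\big)\le3\gamma^2\le\frac{v(G_0)}{K_2}.$$

We now compare biases. Let $x=Fs\ge0$ be nonzero, and put $\sigma=\|E_0x\|>0$. On a pair $(c_i,e_i)$,
$$(S^*S+I)^{-1}=\frac18\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$
By (14), the entries of $E_0x$ include $\gamma t/3$ and $\eta(3c_i+e_i)/8$. Since $c_i\ge0$, it follows that
$$t\le3\sigma/\gamma,\qquad \zeta e_i\le8\zeta\sigma/\eta=\sigma/\gamma.$$
The last block of $x$ is nonnegative, so $(4\sigma/\gamma)\mathbf 1+Az\ge0$. In particular, $\gamma z_j/(4\sigma)\in\mathcal P_j$.

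The only bias of $G_j$ is $z_{j,J}$, in the block $u$. Lemma 2, (10) and (9) give
$$b(G_j,x)=\|z_{j,J}\|^2\le\frac{16\sigma^2}{\gamma^2}\,p^{1/2+\epsilon}\le\frac{2304K_2}{p^{1/2-\epsilon}}\,\sigma^2\le\frac{b(G_0,x)}{K_1}.\qquad∎$$

### C. Proof of Theorem 1

For parts 1) and 3), take $\varphi_1=\varphi_2=\varphi$. If $\varphi$ is satisfiable, then $G_0$ is admissible on $\mathcal U$ by (12) and Lemmas 1 and 3. In particular, $G_1$ does not dominate it. If $\varphi$ is unsatisfiable, then $G_1$ is an $(m^\alpha,m^\beta)$-improvement by Lemma 4.

For part 2), we use Selman's selection argument [18]. Given $\varphi_1,\varphi_2$, run the assumed algorithm on (11), stopping it if it exceeds its time bound. If it returns a matrix $G$ of the correct size, compute
$$\delta_j=r(G,\Pi_j)-r(G_0,\Pi_j),\qquad j=1,2.$$
Select $\varphi_2$ if $\delta_1>0$, and select $\varphi_1$ in every other case.

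We claim that the selected formula is satisfiable whenever at least one of the two is. This needs proof only when exactly one, say $\varphi_j$, is satisfiable. Lemma 4 then applies to the other formula, so the algorithm returns a $G$ that dominates $G_0$ on $\mathcal U$. Lemma 3 gives $\delta_j\le0$. Lemma 1 and (12) give $\delta_1+\delta_2>0$. Hence the rule selects $\varphi_j$.

To decide satisfiability of a formula, substitute both values for its first variable. Convert the two results to equisatisfiable formulas of our standard form with a common $n$, and keep the value that the rule selects. Repeat for each remaining variable of the original formula. The final assignment satisfies that formula if any assignment does. Thus P = NP. ∎

## V. LARGE GAINS AND THE SDP RELAXATION

### A. Proof of Theorem 2

For part 1), suppose that $\Pi_{ij}<0$, and put $\delta=-\Pi_{ij}/\operatorname{Tr}\Pi$. Let $Z$ be $\delta I$ plus the matrix with ones in positions $(i,j)$ and $(j,i)$. Then (7) holds, and (8) gives the required estimator.

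For part 2), write $\Pi=FF^*$ with $F$ square and invertible. Let $f_i^*$ be the rows of $F$, and let $\mathcal C=\{s:Fs\ge0\}$. Since $\Pi\ge0$, each $f_i$ belongs to $\mathcal C$. For a $(K_1,K_2)$-improvement $G$, set
$$R=(I-GH)F,\quad R_0=E_0F,\quad b_0=\|R_0\|_F^2,\quad v_0=v(G_0),\quad \sigma=\|R_0\|>0.$$
Then
$$\|Rs\|^2\le\|R_0s\|^2/K_1,\qquad s\in\mathcal C.\tag{15}$$

We first bound $\sigma$. The dual cone of $\mathcal C$ is generated by the $f_i$, so it lies inside $\mathcal C$. By Moreau's decomposition, every $s$ is therefore a difference $s_+-s_-$ of two orthogonal vectors in $\mathcal C$. Applying (15) to both gives $\|R\|^2\le2\sigma^2/K_1\le\sigma^2/2$. Lemma 1 gives $R_0R_0^*\preceq RR^*+GC_wG^*$, and hence
$$\sigma^2\le2v_0/K_2.\tag{16}$$

We next bound $\|R\|_F$, using Sinkhorn scaling [19] and Gaussian rounding. The function $\frac12a^*\Pi a-\sum_i\ln a_i$ attains its minimum over $a>0$, and at the minimizer $a_i(\Pi a)_i=1$. Put $\tilde F=\operatorname{diag}(a)F$. Then $\tilde F\tilde F^*$ is doubly stochastic, so $\Gamma=\tilde F^*\tilde F\preceq I$. The vector $c=\tilde F^*\mathbf 1$ satisfies $\tilde Fc=\mathbf 1$ and $\|c\|^2=m$. Summing (15) over the vectors $a_if_i$ yields
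$$\operatorname{Tr}(R\Gamma R^*)\le b_0/K_1.\tag{17}$$

Let $\lambda=K_1/4$, let $g$ be a centered Gaussian vector with covariance $(I+\lambda\Gamma)^{-1}$, and let $h=\max_i|(\tilde Fg)_i|$. Each entry of $\tilde Fg$ has variance at most $1/\lambda$. Thus $E\{e^{\lambda h^2/4}\}\le\sqrt2\,m$, and $E\{h^2\}\le4\ln(2m)/\lambda$ by Jensen's inequality. Both vectors $hc\pm g$ lie in $\mathcal C$. Adding the two instances of (15) and taking expectations, we get
$$\operatorname{Tr}\big(R(I+\lambda\Gamma)^{-1}R^*\big)\le\frac1{K_1}\Big(\frac{4m\sigma^2\ln(2m)}{\lambda}+b_0\Big).\tag{18}$$

Since $I\preceq(I+\lambda\Gamma)^{-1}+\lambda\Gamma$ and $1+\lambda\le K_1/2$, inequalities (17) and (18) imply
$$\|R\|_F^2\le\frac{b_0}2+\frac{16m\sigma^2\ln(2m)}{K_1^2}.$$
Lemma 1 also gives $b_0+v_0\le\|R\|_F^2+v_0/K_2$. Therefore
$$\frac{b_0}2+\Big(1-\frac1{K_2}\Big)v_0\le\frac{16m\sigma^2\ln(2m)}{K_1^2}.$$
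The left side is at least $K_2\sigma^2/4$. For $K_2\le2$ this follows from $b_0\ge\sigma^2$, and for $K_2\ge2$ it follows from (16). This proves (5). ∎

### B. Examples on Which the SDP Makes No Progress

On the orthant, the program of [7] minimizes $v(G)$ subject to $b(G,x)\le b(G_0,x)$ for all $x\ge0$. Its standard tractable substitute is
$$\min_{G,Y}\ v(G)\quad\text{subject to}\quad E_0^*E_0-(I-GH)^*(I-GH)\succeq Y,\quad Y=Y^*\ge0,\tag{19}$$
which becomes an SDP after taking Schur complements. The next result requires no complexity assumption. It also shows that the exponent in (5) is sharp when $K_2=1$.

*Corollary 3:* Let $\alpha,\beta$ be as in Theorem 1. For infinitely many $m$, there is a Tikhonov estimator with $\Pi\ge0$ that has an $(m^\alpha,m^\beta)$-improvement, and for which the unique optimal $G$ in (19) is $G_0$.

*Proof:* Use (11) with $\varphi_1=\varphi_2$ unsatisfiable. Lemma 4 supplies the improvement.

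Any two entries of $Fs$ involve at most two of the inequalities defining $\mathcal P_j$. By part 3) of Lemma 2, we can choose $s^{(j)}$ so that (13) holds and those two entries of $Fs^{(j)}$ are nonnegative. Hence every entry of $\Pi_j$, and so of $\Pi$, is nonnegative.

For feasible $(G,Y)$, multiplying the constraint in (19) by $\Pi$ and taking traces gives
$$v(G)-v(G_0)\ge r(G,\Pi)-r(G_0,\Pi)+\operatorname{Tr}(Y\Pi).$$
By Lemma 1, this is positive unless $G=G_0$. Finally, $(G_0,0)$ is feasible. ∎

## VI. CONCLUSION

The convex program of [7] is valid on every constraint set. On the orthant, the box and the simplex, however, no polynomial-time method can always recover even a part of the gain that it promises, unless P = NP. This remains so when the gain grows as a power of the dimension.

For Tikhonov estimators and a reduction in squared bias with no increase in variance, the transition from hard to easy occurs at the exponent $1/2$. For a uniform reduction of the MSE, we have located it only between $1/4$ and $1/3$, and its exact position remains open. The lower bounds are worst-case statements about linear estimators. They do not exclude efficient methods for structured model matrices, or efficient nonlinear improvements such as projection onto the constraint set.

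## APPENDIX
## PROOF OF LEMMA 2

We encode a truth assignment by short random fingerprints. Two different encodings rarely have the same fingerprint, and this can be certified by inspecting only $O(\log n)$ symbols at a time. The polytope consists of consistent distributions on these small sets of symbols.

### A. Fingerprints

Let $\theta$ and $T$ be positive integers depending only on $\epsilon$, to be fixed at the end. Put
$$B=4^\theta,\quad q=B^\theta,\quad k=\lceil\log_2n\rceil,\quad Q=q^k,\quad d=2kB+3,\quad n_t=2^tdn.$$
For large $n$ we have $n_0\le4^k\le Q$. Let $\mathbb F$ be the field with $q$ elements, which has characteristic two. Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$.

We work with $\mathbb F$-linear forms in two kinds of indeterminates.

- The *shares* $\xi_0,\dots,\xi_{n_0-1}$ are divided among the Boolean variables, $d$ to each. Given values of the shares, a variable is true if its shares have nonzero sum.
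- The *masks* $\mu_{\tau,r,g}$ and $\mu'_{\tau,r,g}$ are indexed by a *phase* $1\le\tau\le T$, a word $r\in\mathbb F^t$ with $0\le t<k$, and an integer $0\le g<n_t$.

For each phase $\tau$ and each word $r$ of length $t\le k$, we define a list of forms $L_{\tau,r}[j]$, $j\ge0$, which vanish for $j\ge n_t$. For the empty word, $L_{\tau,\emptyset}[j]=\xi_j$ when $j<n_0$. For $t<k$, $g<n_t$ and $a\in\mathbb F$, set
$$h_{\tau,r,g}(a)=\mu_{\tau,r,g}+\mu'_{\tau,r,g}\,a+\sum_{l=0}^{B-1}L_{\tau,r}[gB+l]\,a^{l+2},\tag{20}$$
$$L_{\tau,ra}[2g]=h_{\tau,r,g}(a),\qquad L_{\tau,ra}[2g+1]=L_{\tau,r}[g].\tag{21}$$
Thus each step keeps the old list and interleaves it with hashes of its consecutive groups of $B$ entries. We regard $h_{\tau,r,g}$ as a polynomial in $a$ whose $B+2$ coefficients are forms, and call $t$ its *level*. It involves only shares, its own two masks, and masks of polynomials of lower level.

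A *seed* is a word $r\in\mathbb F^k$, and $r_{\le t}$ is its prefix of length $t$. The *outputs* of phase $\tau$ with seed $r$ are the forms $L_{\tau,r_{\le t}}[0]$, $1\le t\le k$. For a tuple $\mathbf r$ of $T$ seeds, one per phase, let $O_{\mathbf r}$ be the span of all $kT$ outputs. Each output contains a mask absent from the earlier outputs. Hence $|O_{\mathbf r}|=Q^T$, and every nonzero element of $O_{\mathbf r}$ involves a mask.

A *path* is a sequence $j_0,j_1,\dots$ with $0\le j_0<n_0$ and
$$j_{t+1}\in\{2g_t,\ 2j_t+1\},\qquad g_t=\lfloor j_t/B\rfloor.$$
Note that $j_t<n_t$. Choose a phase $\tau$, seeds for phases $1,\dots,\tau$, the last of which is $r$, and a path $j_0,\dots,j_k$. The associated *view* is the space spanned by

- the share $\xi_{j_0}$,
- all outputs of phases $1,\dots,\tau$ with these seeds, and
- all coefficients of the polynomials $h_{\tau,r_{\le t},g_t}$, $0\le t<k$.

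We say that the view *opens* these $k$ polynomials.

*Lemma 5:* Let $W,W'$ be views. Every form in $W+W'$ either involves a mask or is a combination of at most $d-1$ shares.

*Proof:* The nonzero generators of $W$ and $W'$ consist of at most $2kB+2=d-1$ shares, the masks of opened polynomials, and values of polynomials. Each view uses at most one seed per phase, so each polynomial is evaluated at no more than two distinct points.

A value of an opened polynomial is a combination of its coefficients, which are themselves generators. By induction on the level, all such values can be deleted without changing the span.

Write the given form in terms of the remaining distinct generators. Suppose that some polynomial value has a nonzero coefficient, and choose such a polynomial of maximal level. Its masks occur in no other term. They cannot both cancel, because $(1,a)$ and $(1,a')$ are linearly independent for $a\ne a'$. If instead no polynomial value occurs, the form is a combination of masks and of the shares listed above. ∎

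### B. The Polytope

There is one real coordinate $z_\lambda$ for each nonzero form $\lambda$ lying in some view, and we put $z_0=1$. Let $J$ be the set of nonzero forms in $\bigcup_{\mathbf r}O_{\mathbf r}$.

For a subspace $V$ of a view and a linear map $\omega:V\to\mathbb F$, define
$$P_V(\omega)=\frac1{|V|}\sum_{\lambda\in V}\chi(\omega(\lambda))\,z_\lambda .$$
By orthogonality of characters, $P_{V'}$ is the marginal of $P_V$ whenever $V'\subseteq V$. In particular, $\sum_\omega P_V(\omega)=1$. Also,
$$\sum_{\lambda\in V}z_\lambda^2=|V|\sum_\omega P_V(\omega)^2.\tag{22}$$

The first family of inequalities is
$$P_W(\omega)\ge0\qquad\text{for every view }W\text{ and every }\omega.\tag{23}$$
Under (23), an event determined by the values of $\omega$ on a subspace of a view has a probability $P(\cdot)$. This probability does not depend on which view contains the subspace.

The second family encodes $\varphi$. Consider a clause, the set $I$ of indices of the $3d$ shares of its variables, and values $(b_i)_{i\in I}$ that violate it. For every such choice, every $\mathbf r$, and every linear map $o:O_{\mathbf r}\to\mathbb F$, we require
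$$\sum_{i\in I}P\big(\omega|_{O_{\mathbf r}}=o,\ \omega(\xi_i)\ne b_i\big)\ \ge\ P\big(\omega|_{O_{\mathbf r}}=o\big).\tag{24}$$
Each term is defined, since $O_{\mathbf r}$ and $\xi_i$ lie in a common view.

All these inequalities are affine in $z$, with rational coefficients. At $z=0$ every $P_V$ is uniform. Since $\xi_i\notin O_{\mathbf r}$ and $3d(1-1/q)>1$, all the inequalities are strict there. Dividing each by its slack at $z=0$ puts the system in the form $\mathbf 1+Az\ge0$.

There are at most $TQ^Tn_02^k$ views, each with at most $qQ^{T+B+2}$ elements. There are at most $8n^3q^{3d}Q^{2T}$ inequalities (24), and $q^{3d}=q^9Q^{6B}$. Thus, for large $n$,
$$N+\ell\le Q^{2T+7B}.\tag{25}$$
Since $Q$ is polynomial in $n$, the system can be written down in polynomial time.

To bound $p$ from below, consider the forms in $O_{\mathbf r}$ that have a nonzero coefficient on the last output of every phase. There are at least $(Q/2)^T$ of them. By (20), the coefficients of the masks of level $k-1$ in such a form determine $\mathbf r$. Hence, for large $n$,
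$$p\ge2^{-T}Q^{2T}\ge Q^{2T-1}\ge n.\tag{26}$$

### C. The Prescribed Moments

Fix any truth assignment. Give the masks independent uniform values. Independently, give the shares of each variable uniform values subject to having sum $1$ if the variable is true, and sum $0$ otherwise. Let $\omega_0(\lambda)$ be the resulting value of a form $\lambda$, and put $z_\lambda=\chi(\omega_0(\lambda))$.

Any $d-1$ shares are independent and uniform. By Lemma 5, $\omega_0(\lambda+\lambda')$ is therefore uniform whenever $\lambda\ne\lambda'$ each lie in some view. So $E\{z_\lambda z_{\lambda'}\}=0$. Including the case $\lambda'=0$, we obtain $E\{z\}=0$ and $E\{zz^*\}=I$, whatever the truth assignment.

For this $z$, each $P_W$ is the point mass at $\omega_0|_W$. Thus (23) holds, and (24) holds for every clause that the assignment satisfies. This proves part 1). It also proves part 3), because any two clauses, each on three distinct variables, can be satisfied simultaneously.

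### D. Collision of Fingerprints

Let $z$ satisfy (23). For a subspace $V$ of a view, draw $\omega,\omega'$ independently from $P_V$. We write $\Pr$ for probabilities of events determined by this pair. Again, these probabilities do not depend on the containing view.

*Lemma 6:* For every share $\xi_i$,
$$Q^{-T}\sum_{\mathbf r}\Pr\big(\omega=\omega'\text{ on }O_{\mathbf r},\ \ \omega(\xi_i)\ne\omega'(\xi_i)\big)\le Q^{-T(1-3/\theta)}.$$

*Proof:* Fix a phase $\tau$ and the seeds of the earlier phases, and drop $\tau$ from the notation. Let $\mathcal B$ be the event that $\omega,\omega'$ agree on all outputs of the earlier phases and differ on $\xi_i$. Let $\mathcal A_r$ be the event that they agree on the outputs of the current phase with seed $r$. It suffices to prove
$$Q^{-1}\sum_{r\in\mathbb F^k}\Pr(\mathcal B\cap\mathcal A_r)\le Q^{-(1-3/\theta)}\Pr(\mathcal B),\tag{27}$$
since averaging over the earlier seeds and iterating over $\tau$ then gives the lemma.

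For a word $r$ of length $t$ and a path $\pi=(j_0,\dots,j_t)$ with $j_0=i$, we define an event $\mathcal B_{r,\pi}$. For $t=0$ it is $\mathcal B$. For $t<k$ and $a\in\mathbb F$, split $\mathcal B_{r,\pi}$ into two events:

- $\mathcal B_{ra,(\pi,\,2g_t)}$, on which $\omega,\omega'$ differ on $h_{r,g_t}(a)$;
- $\mathcal B_{ra,(\pi,\,2j_t+1)}$, on which they agree on it.

By (21) and induction, $\omega$ and $\omega'$ differ on $L_r[j_t]$ throughout $\mathcal B_{r,\pi}$. Call a path *surviving* if none of $j_1,\dots,j_t$ is zero.

Fix a full seed $r$. Each split takes place within a single view that also determines $\mathcal A_r$, namely the view of any completion of the current path. Splitting $k$ times therefore gives
$$\Pr(\mathcal B\cap\mathcal A_r)=\sum_\pi\Pr(\mathcal B_{r,\pi}\cap\mathcal A_r)\le\sum_{\pi\text{ surviving}}\Pr(\mathcal B_{r,\pi}).\tag{28}$$
The inequality holds because a path with $j_t=0$ for some $t\ge1$ exhibits a disagreement on an output.

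Consider the potential
$$\Phi_t=q^{-t}\sum_{r\in\mathbb F^t}\ \sum_{\pi\text{ surviving}}(j_t+1)^\theta\,\Pr(\mathcal B_{r,\pi}).$$
Initially, $\Phi_0\le n_0^\theta\Pr(\mathcal B)\le B^k\Pr(\mathcal B)$.

Fix $(r,\pi)$ with $t<k$. The forms determining $\mathcal B_{r,\pi}$, together with the coefficients of $h_{r,g_t}$, span a subspace of a view. This subspace does not depend on the next letter $a$. Fix a pair $(\omega,\omega')$ on it that lies in $\mathcal B_{r,\pi}$. Since $L_r[j_t]$ is a coefficient of $h_{r,g_t}$, the difference $\omega(h_{r,g_t}(a))-\omega'(h_{r,g_t}(a))$ is a nonzero polynomial in $a$ of degree at most $B+1$. There are two cases.

- For at most $B+1$ values of $a$, the path moves to $2j_t+1$. Its weight $(j_t+1)^\theta$ is multiplied by $2^\theta$.
- For the other values, it moves to $2g_t$. If $g_t=0$, it no longer survives. Otherwise $2g_t+1\le3g_t\le3(j_t+1)/B$, so its weight is multiplied by at most $(3/B)^\theta=3^\theta/q$.

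Since $B=4^\theta$, we conclude that
$$\Phi_{t+1}\le\frac{2^\theta(B+1)+3^\theta}{q}\,\Phi_t\le\frac{B^2}q\,\Phi_t.$$
Hence $\Phi_k\le B^{3k}Q^{-1}\Pr(\mathcal B)=Q^{-(1-3/\theta)}\Pr(\mathcal B)$. All weights are at least $1$, so (28) gives (27). ∎

### E. The Unsatisfiable Case

Suppose that $\varphi$ is unsatisfiable and $z\in\mathcal P$. Fix $\mathbf r$ and a map $o$ with $P_{O_{\mathbf r}}(o)>0$. Let $P_i$ be the conditional law of $\omega(\xi_i)$ given $\omega|_{O_{\mathbf r}}=o$, and let $b_i$ be a most likely value under $P_i$. The values $b_i$ violate some clause. By (24),
$$\sum_{i=0}^{n_0-1}\Big(1-\sum_{a\in\mathbb F}P_i(a)^2\Big)\ \ge\ \sum_{i=0}^{n_0-1}\big(1-P_i(b_i)\big)\ \ge\ 1 .$$
Multiplying by $P_{O_{\mathbf r}}(o)^2$ and summing over $o$ gives
$$\sum_oP_{O_{\mathbf r}}(o)^2\le\sum_{i=0}^{n_0-1}\Pr\big(\omega=\omega'\text{ on }O_{\mathbf r},\ \ \omega(\xi_i)\ne\omega'(\xi_i)\big).$$
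Now sum over $\mathbf r$, and apply (22) and Lemma 6:
$$\|z_J\|^2\le\sum_{\mathbf r}\sum_{\lambda\in O_{\mathbf r}}z_\lambda^2\le Q^{2T}\,n_0\,Q^{-T(1-3/\theta)}\le Q^{T+3T/\theta+1}.\tag{29}$$

Finally, choose $\theta$ and then $T$ so large that
$$\frac{T+3T/\theta+1}{2T-1}\le\frac12+\epsilon,\qquad\frac{2T+7B}{2T-1}\le1+\epsilon.$$
Then (25), (26) and (29) give $N+\ell\le p^{1+\epsilon}$ and part 2). This completes the proof of Lemma 2. ∎
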